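# Piecewise Sign-Rank of modReLU Complex Networks: A Quadratic Barrier for Semi-Algebraic VC-Dimension Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Altunören bounded the VC-dimension of modReLU networks with $W$ real parameters by $O(W^2\log W)$, by eliminating square roots and applying the Goldberg–Jerrum theorem. We ask whether a better encoding could improve this at small depth. We allow any reduction to one fixed target class, with inputs and weights re-encoded arbitrarily on each finite sample. Such reductions cannot decrease the *piecewise sign-rank*: the least $r$ for which the labels are determined by the signs of a bounded number of rank-$r$ matrices.

We prove that the largest piecewise sign-rank of a modReLU architecture with at most $W$ parameters is $2^{\Theta(W)}$ for one hidden layer, and $2^{\Theta(W^2)}$ for any fixed number of hidden layers greater than one. Consequently, for explicit architectures with two hidden layers, every such reduction followed by Goldberg–Jerrum gives a bound of order at least $W^2$. A real ReLU network of any width and depth that simulates these architectures needs $2^{\Omega(W^2)}$ input features. The main tool is a nearly exact lower bound on piecewise sign-rank in terms of the algebraic degree of a decision boundary. These are lower bounds on reductions. They do not determine the VC-dimension at fixed depth.

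## 1 Introduction

Complex-valued networks are used for signals whose phase matters. A standard activation is modReLU [5], which changes the modulus of its input and preserves the phase. In real coordinates each unit contains a square root, so the VC-dimension bounds for piecewise-polynomial networks [6] do not apply directly.

Altunören [4] removed the square roots by quantifier elimination. This produces polynomials of degree $2^{O(W)}$, and the Goldberg–Jerrum theorem [13] then gives the bound $O(W^2\log W)$. At fixed depth this is about $W$ times the bound for ReLU networks. The same paper argues informally that the real theory cannot be imported as a black box, and asks how far its bound can be sharpened.

**Why the degree of the boundary does not settle the question.** A sum of $n$ square roots can define a hypersurface of degree exponential in $n$ [18]. This only rules out low-degree descriptions in the original coordinates. VC-dimension depends on the table of labels alone, so a reduction is free to change coordinates. It may add features, use more parameters, or choose a new and discontinuous encoding for every sample. It may also divide the space into very many pieces and use a different polynomial on each.

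We show that the exponential degree survives all these operations, provided the target class does not change with the sample.

**Earlier work.** Alon, Defant, Kravitz, and Zhu [1] bound the sign patterns of sums of radicals by multiplying conjugates, which costs exponential degree. Binyamini et al. [9] show that in one variable the number of real zeros is much smaller than that degree.

Arbitrary encodings into a single halfspace are the subject of sign-rank [3, 8, 11]; recent lower bounds include [10, 12]. Those results concern one matrix, whereas we must handle Boolean combinations of any fixed number of matrices. We know of no earlier lower bound for such combinations that grows with the degree while the dimension stays fixed. Our notion of reduction is a version, for a single relation, of Walsberg's trace definability [21].

**Contributions.**

- For $k\ge2$ and an analytic algebraic function $\phi:\mathbb R\to\mathbb R$ of degree $D\ge2$, we show that the relation $b\cdot y\ge\phi(a\cdot x)$ on vectors in $\mathbb R^k$ has piecewise sign-rank at least $\binom{D+k-1}{k-1}$. For odd $D$ this is sharp up to an additive $2k$.
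- We determine, up to constant factors, the logarithm of the largest piecewise sign-rank of modReLU networks at every fixed depth $L\ge2$.
- We deduce that, among bounds obtained by reduction to a fixed Goldberg–Jerrum class, the bound of [4] is optimal up to its logarithm already for $L=3$.
- We obtain an exponential separation, valid under arbitrary input encodings, from piecewise-linear networks of any depth and from piecewise-polynomial networks of fixed depth and degree.

## 2 Preliminaries

**Notation.** We set $\operatorname{sign}(t)=+1$ for $t\ge0$ and $-1$ otherwise, and write $\operatorname{sgn}$ for the three-valued sign. Logarithms have base 2. A subspace $V$ is identified with its orthogonal projection matrix $\Pi_V$. A set is *residual* if it contains a countable intersection of dense open sets.

**Networks.** We use the model of [4]. An architecture $(n_0,\dots,n_L)$ has $n_0=d$ complex inputs, $L-1$ fully connected hidden layers, and one affine output $F_\theta$. Each hidden unit applies
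$$\sigma(z;\beta)=\max(|z|+\beta,0)\,z/|z|,\qquad \sigma(0;\beta)=0,$$
to a complex affine function of the previous layer, with its own $\beta\in\mathbb R$. The label is $\operatorname{sign}\Re F_\theta$. The number of real parameters is
$$W=2\sum_{\ell=1}^L n_\ell(n_{\ell-1}+1)+\sum_{\ell=1}^{L-1}n_\ell .$$

**Simulation and piecewise sign-rank.** A class $\mathcal G$ *simulates* a class $\mathcal H$ if, for every finite set $A$ of inputs of $\mathcal H$, there is a map $\tau$ from $A$ to the inputs of $\mathcal G$ such that each $h\in\mathcal H$ agrees on $A$ with $g\circ\tau$ for some $g\in\mathcal G$. This implies $\operatorname{VCdim}\mathcal H\le\operatorname{VCdim}\mathcal G$.

The *piecewise sign-rank* $\operatorname{prank}\mathcal H$ is the least $r$ for which some integer $s$ has the following property. For all finite sets $B$ of parameters and $A$ of inputs, there are real $B\times A$ matrices $M_1,\dots,M_s$ of rank at most $r$ and a function $\Phi$ with
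$$h_\theta(p)=\Phi\big(\operatorname{sgn}M_1(\theta,p),\dots,\operatorname{sgn}M_s(\theta,p)\big)\qquad(\theta\in B,\ p\in A).$$
The integer $s$ can be arbitrarily large, but is independent of $A$ and $B$. If $\mathcal G$ simulates $\mathcal H$, then $\operatorname{prank}\mathcal H\le\operatorname{prank}\mathcal G$.

**Theorem 1 (Goldberg–Jerrum [13]).** *A class defined by a Boolean formula in $s$ polynomial inequalities of degree at most $\Delta\ge1$, with $W'$ real parameters, has VC-dimension at most $2W'\log(8e\Delta s)$.*

We also use the smoothing property of averages over hypersurfaces. Here $H^j$ denotes the $L^2$ Sobolev space.

**Theorem 2 (Hörmander [16]; see [19, Chapter 6]).** *Let $f(\theta,p)$ be smooth on $\mathbb R^N\times\mathbb R^N$, and let $\chi(\theta,p)$ be smooth and compactly supported. Suppose that*
$$J=\det\begin{pmatrix}0&f_p\\ f_\theta&f_{\theta p}\end{pmatrix}\ne0\quad\text{on }\{f=0\}\cap\operatorname{supp}\chi.$$
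*Then the surface integral $g\mapsto\int_{f(\theta,p)=0}\chi(\theta,p)g(p)$ maps $H^j$ to $H^{j+(N-1)/2}$ for every $j$.*

**Ultrapowers.** Let $R={}^*\mathbb R$ be an ultrapower by a nonprincipal ultrafilter on $\mathbb N$; see [14]. Ultraproducts of sets or functions are called *internal*, and ultraproducts of finite sets are *hyperfinite*. Facts about finite real matrices transfer to hyperfinite ones. We use *saturation*: countably many internal conditions have a common solution whenever every finite subfamily does.

## 3 Piecewise sign-rank lower bound

**Proof strategy.** On finer and finer samples, one of the matrices $M_i$ must be responsible for the change of label across the boundary. From this we extract two families of subspaces, indexed by parameters and inputs, that are orthogonal along the boundary. We show in turn that these families are continuous, differentiable, and rational. This gives a low-rank polynomial vanishing on part of the boundary. It must then vanish on all conjugate branches, which forces its rank to be large.

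**Theorem 3 (Piecewise sign-rank of modReLU networks).** *For $k\ge2$ and $n\ge1$, the architectures $(2k,n+1,1)$ and $(2k,2,n+1,1)$ have piecewise sign-rank at least*
$$\binom{2^n+k-1}{k-1}.$$
*As $W\to\infty$, the maximum of $\log\operatorname{prank}$ over depth-$L$ architectures with at most $W$ parameters is $\Theta(W)$ for $L=2$ and $\Theta(W^2)$ for each fixed $L\ge3$.*

**Theorem 4 (Degree bound).** *Let $k\ge2$, and let $\phi:\mathbb R\to\mathbb R$ be real-analytic and algebraic of degree $D\ge2$ over $\mathbb R(t)$. Let $\mathcal H_\phi$ consist of the classifiers*
$$h_{a,b}(x,y)=\operatorname{sign}\big(b\cdot y-\phi(a\cdot x)\big),\qquad a,b,x,y\in\mathbb R^k.$$
*Then $\operatorname{prank}\mathcal H_\phi\ge\binom{D+k-1}{k-1}$.*

### 3.1 Geometry of the decision boundary

Write $\theta=(a,b)$, $p=(x,y)$, $t=a\cdot x$, and $f(\theta,p)=b\cdot y-\phi(t)$. The roles of $\theta$ and $p$ are symmetric. The matrix $f_{\theta p}$ has diagonal blocks $-(\phi'\,\mathrm{Id}+\phi''xa^{\mathsf T})$ and $\mathrm{Id}$. A Schur complement gives
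$$J=\pm(\phi')^{k-1}\phi^2\,(t\phi'/\phi)'\quad\text{on }\{f=0\}.$$
This is not identically zero, since $D\ge2$ and so $\phi$ is not a monomial. Fix a bounded open neighborhood $T_0\times P_0$ of a zero of $f$ on which $J$, $b_1$, $y_1$, and $\phi(t)$ never vanish.

Let $I=\{f=0\}\cap(T_0\times P_0)$. Call $\theta$ and $p$ *incident* if $(\theta,p)\in I$. Let $C_\theta$ and $C_p$ be the hypersurfaces of elements incident with $\theta$ and with $p$. A *box* is an open product $T\times P\subseteq T_0\times P_0$ that meets $I$. We need three facts.

**(G1)** Both projections of $I$ are submersions, hence open maps. The function $f$ takes both signs on every box.

**(G2)** Let $p,p'\in C_\theta$, and let $T$ be a neighborhood of $\theta$. Arbitrarily near $p'$ there is $p''\in C_\theta$ such that any point near $p$ and any point near $p''$ are incident with a common element of $T$.

Indeed, the normal to $C_{p''}$ at $\theta$ is $(-\phi'x'',y'')$. Keeping $x''=x'$, we can move $y''$ in an affine hyperplane that avoids the origin. We can therefore make $C_{p''}$ transversal to $C_p$ at $\theta$, and transversal intersections persist under perturbation.

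A *chain* is a sequence of alternating inputs and parameters in which consecutive terms are incident.

**(G3)** Every box $T\times P$ contains a box $T'\times P'$, called a *core*, with the following properties. Any two points of $P'$ are joined by a chain $p_0,\theta_1,p_1,\theta_2,p_2$ in $T\times P$. Every element of either side of the core is incident with an element of the other side.

To see this, apply (G2) with $p'=p$. Take for $P'$ a small neighborhood of $p$, and for $T'$ all elements of $T$ incident with a point of $P'$.

Given a chain $z_0,\dots,z_m$ and a neighborhood $N_m$ of $z_m$, (G1) provides neighborhoods $N_j$ of $z_j$ such that every element of $N_j$ is incident with an element of $N_{j+1}$. We call these *linked neighborhoods*.

### 3.2 From finite samples to orthogonal subspaces

Call a real closed field $K\supseteq\mathbb R$ *complete* if some positive sequence in $K$ tends to zero and every Cauchy sequence converges.

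An *orthogonal pair* in $K^r$ on a box $T\times P$ consists of continuous families of subspaces $U(\theta),V(p)\subseteq K^r$ of constant dimensions, defined on residual sets $T^\circ\subseteq T$ and $P^\circ\subseteq P$, such that $U(\theta)\perp V(p)$ whenever $\theta$ and $p$ are incident. The pair is *nontrivial* if every sub-box contains some $(\theta,p)$ with $U(\theta)\not\perp V(p)$.

**Proposition 1.** *If $\operatorname{prank}\mathcal H_\phi$ is finite, then there is a nontrivial orthogonal pair in $K^r$ for some complete $K$ and some $r\le\operatorname{prank}\mathcal H_\phi$.*

**Patches.** A hyperfinite set $A\subseteq{}^*P$ is *dense in* the open set $P$ if it meets ${}^*P'$ for every nonempty open $P'\subseteq P$. Using rational balls, this is a countable list of internal conditions.

A *patch* over a box $T\times P$ is a product $B\times A$ with $B$ dense in $T$ and $A$ dense in $P$. A *piece* is an internal subset of $A$ or $B$ together with a nonempty open set in which it is dense. Subpatches and subpieces are obtained by shrinking both the hyperfinite and the open sets.

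A finite union of nowhere dense sets is nowhere dense. Hence every finite internal coloring of a piece is constant on a subpiece. Likewise, finite colorings of $A$ and $B$ are constant on a subpatch. To ensure that the smaller product is still a box, before refining one side we restrict it to the open set of elements incident with the other side.

A property of pieces *spreads* if it passes to subpieces and, whenever one side of a subpatch has it, some subpiece of the other side has it.

**Lemma 1 (Spreading).** *Suppose a property spreads in a patch, and some piece over the core has it. Then every piece over the core has a subpiece with the property.*

**Proof.** Join the open sets of the two pieces by a chain. Pass the property along linked neighborhoods, using the target piece at the last step. □

**Lemma 2 (Comparison).** *For internal functions $\alpha:A\to R$ and $\beta:B\to R$ on a patch, there is a subpatch on which either $\alpha(p)\le\beta(\theta)$ throughout or $\alpha(p)\ge\beta(\theta)$ throughout.*

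**Proof.** Suppose not. For each $c\in R$, the property that the relevant function is at most $c$ spreads. Otherwise a two-coloring would give a subpatch whose sides are separated by $c$.

Restrict $\alpha$ to the side $P'$ of a core. By Lemma 1, exactly one of $\{\alpha\le c\}$ and $\{\alpha>c\}$ is dense in $P'$. These two conditions on $c$ are complementary, and each is a countable intersection of internal conditions. By saturation, both are internal.

There is therefore a least value $c$ of $\alpha$ for which $\{\alpha\le c\}$ is dense. Then $\{\alpha\ge c\}$ is dense too, and by Lemma 1 it has a subpiece on which $\alpha=c$. Coloring $B$ according to whether $\beta\le c$ gives a contradiction. □

**Proof of Proposition 1.** Say that an internal matrix *splits* on a patch if it equals $\alpha(p)\beta(\theta)\mu(\theta,p)$ there, with internal factors and $1/C\le\mu\le C$ for a real constant $C$. Its sign is then constant on a subpatch.

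Take increasing finite sets with dense unions in $T_0$ and $P_0$, together with the matrices in the definition of piecewise sign-rank. Their ultraproducts give a patch and matrices $M_1,\dots,M_s$. If each $M_i$ split on a subpatch of every subpatch, we could make all $s$ signs constant. The label would then be constant on a patch, contrary to (G1).

Thus some matrix $M$ on some patch splits on no subpatch. Among all such matrices and patches choose one of least rank $r$. Then $2\le r\le\operatorname{prank}\mathcal H_\phi$. After passing to a subpatch and rescaling rows and columns,
$$M(\theta,p)=\langle u(\theta),v(p)\rangle$$
with unit vectors in $R^r$. Write $\|M\|_Q>0$ for the maximum of $|M|$ on a subpatch $Q$.

*Step 1: two ways to decrease $\|M\|$.*

**(a)** Every subpatch $Q$ has a subpatch on which $|M|\le\frac12\|M\|_Q$.

By Cramer's rule applied to a largest minor, $M/\|M\|_Q$ has a factorization with both factors in $[-1,1]^r$. A finite coloring therefore makes it vary by at most $1/4$ on a subpatch. If its modulus exceeded $1/2$ anywhere on that subpatch, $M$ would split.

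**(b)** If $\epsilon>0$ and $|M-M'|\le\epsilon$ on $Q$, where $\operatorname{rank}M'<r$, then $|M|\le\epsilon$ on a subpatch of $Q$.

By minimality, $M'=\alpha\beta\mu$ on a subpatch. By Lemma 2 we may assume that $|\alpha\beta|\ge2C\epsilon$ throughout or $|\alpha\beta|\le2C\epsilon$ throughout. In the first case $M/M'\in[\frac12,\frac32]$, so $M$ splits. In the second case $|M|\le(2C^2+1)\epsilon$, and finitely many applications of (a) finish the argument.

*Step 2: the attainable sizes do not depend on location.* A *slab of width $\epsilon$* is a set $\{z:|\langle w,z\rangle|\le\epsilon\}$ with $\|w\|=1$. A subset of $A$ or $B$ is *$\epsilon$-flat* if its vectors lie in such a slab.

If $\|M\|_Q\le\epsilon$, both sides of $Q$ are $\epsilon$-flat. Conversely, if one side is $\epsilon$-flat, projecting its vectors onto $w^\perp$ shows that (b) applies. Thus flatness spreads.

Restrict the patch to a core, and put
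$$S=\{\epsilon\in R:\ \|M\|_Q\le\epsilon\text{ for some subpatch }Q\}.$$
This set is upward closed, and is closed under halving by (a). Lemma 1 and (b) give:

**(c)** If $\epsilon\in S$, then every piece has an $\epsilon$-flat subpiece, and every subpatch has a subpatch with $|M|\le\epsilon$. If $0<\epsilon\notin S$, then no piece is $\epsilon$-flat.

*Step 3: there is a decreasing sequence $\epsilon_j\in S$ that falls below every element of $S$.* We claim that a positive $\epsilon$ lies outside $S$ exactly when the following holds:

> For every finite list of rational balls in $P$, one can choose distinct points of $A$, one in each ball, no $r+1$ of which form an $\epsilon$-flat set.

If this holds, saturation gives a dense subset of $A$ with no $\epsilon$-flat subpiece. Hence $\epsilon\notin S$.

Conversely, suppose $\epsilon\notin S$, so that $r\epsilon\notin S$. By (c), the vectors over any ball cannot be covered by finitely many slabs of width $r\epsilon$. For each real $\rho>0$ there is then an internal probability measure on the points of $A$ in that ball giving every such slab mass at most $\rho$. This is the argument of Alon and Kleitman [2]. If there were no such measure, the minimax theorem would give a random slab containing each vector with probability at least $\rho$. The sets of slabs through a given vector have VC-dimension bounded in terms of $r$, so the net theorem [15] would give a cover of size depending only on $r$ and $\rho$.

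Choose one point from each ball independently according to these measures. If $r+1$ vectors are $\epsilon$-flat, one of them is a combination of the other $r$ with coefficients in $[-1,1]$. It therefore lies in the slab of width $r\epsilon$ defined by any $w$ witnessing the flatness of the others. So a given $(r+1)$-tuple is flat with probability at most $(r+1)\rho$. Two given points coincide with probability at most $\rho$. Taking $\rho$ small proves the claim.

The claim shows that $S$ is a countable union of internal sets. Each nonempty one has a positive infimum, because $S$ is bounded below by the least nonzero entry of $|M|$. These infima belong to $S$ by halving, and their successive minima form the required sequence. Saturation and (c) now give:

**(d)** For each nonempty open $P'\subseteq P$ there is $\epsilon\in S$ such that no $\epsilon$-flat piece is dense in $P'$.

*Step 4: some $\eta\in S$ satisfies $\epsilon^2/\eta\in S$ for all $\epsilon\in S$.* Suppose not, and fix the side $P'$ of a core of the present box. Given $\eta\in S$, choose $\epsilon'\in S$ with $\epsilon'^2/\eta\notin S$. Put $\lambda=(\eta/\epsilon')^{1/2}>1$. One of $\epsilon=\epsilon'$ and $\epsilon=\epsilon'/\lambda$ satisfies
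$$\epsilon\in S,\qquad \epsilon/\lambda\notin S,\qquad \lambda^2\epsilon\le\eta.$$

For every subpatch $B'\times A'$ and every vector $w$,
$$|\langle w,v\rangle|\le\epsilon/\lambda\text{ on }A'\quad\Longrightarrow\quad w\in\operatorname{conv}(\pm u(B')).\tag{1}$$
Otherwise separation gives $z$ with $\langle w,z\rangle=1$ and $|\langle u,z\rangle|\le1$ on $B'$. Replacing $u$ by $u-\langle u,z\rangle w\in z^\perp$ lowers the rank and changes $M$ by at most $\epsilon/\lambda$. Then (b) gives $\epsilon/\lambda\in S$, a contradiction.

By (c), there are a unit vector $w$ and a piece $A_0$ inside $P'$ on which $|\langle w,v\rangle|\le\epsilon$. Join the open set of $A_0$ to any given nonempty open subset of $P'$ by a chain $p_0,\theta_1,p_1,\theta_2,p_2$. Take linked neighborhoods $N_0,\dots,N_4$, with $N_4$ the given subset.

Restrict $N_1$ to parameters incident with the open set of $A_0$. By (c), choose a subpatch $B_1\times A_1$ inside $N_1\times N_2$ with $|M|\le\epsilon$. Then $B_1\times A_0$ is also a subpatch. Applying (1) to $w/\lambda$ gives $|\langle w,v\rangle|\le\lambda\epsilon$ on $A_1$. Repeating the argument gives $|\langle w,v\rangle|\le\lambda^2\epsilon\le\eta$ on a piece inside $N_4$.

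Thus an $\eta$-flat set is dense in $P'$ for every $\eta\in S$, contrary to (d).

*Step 5: the limit field.* Pass to a subpatch with $|M|\le\eta$, and divide $M$, $S$, and the $\epsilon_j$ by $\eta$. We may assume $\epsilon_j\le1$. Refactor $M=\langle u,v\rangle$ with $u,v\in[-1,1]^r$.

The set $S$ is now closed under squaring. Hence
$$O=\{c\in R:\ |c|\le1/\epsilon_j\text{ for some }j\}$$
is a convex subring with maximal ideal $\{c:|c|\le\epsilon_j\text{ for all }j\}$. Its residue field $K$ is real closed. The images of the $\epsilon_j$ are positive and tend to zero, and Cauchy sequences converge by saturation. So $K$ is complete.

We can also arrange that, for every $j$, each box contains a box over which $|M|\le\epsilon_j$ at *all* points of the patch. To do so, enumerate the pairs consisting of an index $j$ and a rational box. For each pair, use (c) to find a subpatch $B'\times A'$ over some $T'\times P'$. Replace $A$ by $A'\cup(A\setminus{}^*P')$, and treat $B$ in the same way. Density is preserved, and saturation gives a patch contained in all the successive patches.

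*Step 6: the limit subspaces.* For a nonempty open $P'\subseteq P$, let $\omega_j(P')\in K$ be the residue of the maximum of $\|v(p_1)\wedge\dots\wedge v(p_j)\|$ over $A\cap{}^*P'$. Set $\omega_0=1$. Choose the largest $m$ such that, for some $c>0$ in $K$, we have $\omega_m\ge c$ on all nonempty open subsets of some nonempty open set. Restrict $P$ to that set, keeping a box as explained above.

By maximality, there is a residual set $P^\circ$ of points $p$ for which $\omega_{m+1}(P')\to0$ as $P'$ shrinks to $p$. Let $E(P')\subseteq K^r$ be spanned by the residues of a maximizing $m$-tuple. With constants depending only on $r$:

1. Every residue of a vector $v$ over $P'$ lies within $\omega_{m+1}(P')/c$ of $E(P')$.
2. Every unit vector of $E(P')$ is a combination of that tuple with coefficients $O(1/c)$.

Thus $E(P'')$ is within $O(\omega_{m+1}(P')/c^2)$ of $E(P')$ whenever $P''\subseteq P'$. By completeness, $V(p)=\lim_{P'\downarrow p}E(P')$ exists and is continuous on $P^\circ$. Construct $U(\theta)$ on a residual set $T^\circ$ in the same way.

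By Step 5, residually many points of $I$ in the box have neighborhoods on which $|M|\le\epsilon_j$, for every $j$. At those which also lie in $T^\circ\times P^\circ$, item 2 gives $U(\theta)\perp V(p)$. These points are dense in $I$ by (G1). Continuity then gives orthogonality for all incident pairs in $T^\circ\times P^\circ$.

Finally, suppose $U\perp V$ throughout a sub-box. By item 1, for any $j$ and any finite lists of balls on its two sides, we can choose points of the patch in those balls with $|M|\le\epsilon_j$ on their product. Saturation gives a subpatch with $|M|\le\epsilon_j$ for all $j$. This contradicts Step 3 and closure of $S$ under halving. The pair is therefore nontrivial. □

### 3.3 Rigidity of orthogonal pairs

**Proposition 2.** *Suppose there is a nontrivial orthogonal pair in $K^r$, with $K$ complete. Then some nonzero real polynomial $G=\sum_{i=1}^r f_i(\theta)g_i(p)$, with $f_i,g_i$ polynomials, vanishes on a nonempty open subset of $I$.*

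**Proof.** Among all nontrivial pairs in $K^r$, on all boxes, choose one maximizing $\dim U+\dim V$. Nontriviality is preserved when we shrink the box, shrink the residual sets, or enlarge the subspaces. So neither family can be enlarged to give an orthogonal pair on any sub-box.

*Step 1: spanning.* We claim that in every sub-box $T\times P$ there are $\theta_0\in T^\circ$, points $p_i\in C_{\theta_0}\cap P^\circ$, and vectors $w_i\in V(p_i)$ forming a basis of $U(\theta_0)^\perp$. The points may repeat.

Let $\widehat V(\theta)\subseteq U(\theta)^\perp$ be the sum of the spaces $V(p)$ over $p\in C_\theta\cap P^\circ$ in this sub-box. Choose $\theta_0\in T^\circ$ maximizing its dimension. By the Kuratowski–Ulam theorem, $P^\circ$ is dense in $C_\theta\cap P$ for residually many $\theta\in T^\circ$. Call these parameters *typical*.

For typical $\theta$ near $\theta_0$, a basis of $\widehat V(\theta_0)$ chosen from the spaces $V(p)$ can be approximated by vectors of $\widehat V(\theta)$. Hence $\widehat V(\theta)$ has the same maximal dimension. The same argument shows that $\widehat V$ is continuous on these parameters. So $(\widehat V^\perp,V)$ is an orthogonal pair, and maximality proves the claim.

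*Step 2: continuity on a whole box.* Extend $U$ and $V$ to every point where they have a limit, enlarging $T^\circ$ and $P^\circ$ accordingly. Continuity and orthogonality persist. By completeness, $P\setminus P^\circ$ is a countable union of relatively closed, nowhere dense sets $Z_j$, defined by lower bounds on the oscillation of $V$.

Take $\theta_0,p_i,w_i$ from Step 1. Choose neighborhoods $P_i$ of $p_i$ such that the vectors $\Pi_V(p_i')w_i$ are independent for all $p_i'\in P_i\cap P^\circ$. Choose a neighborhood $T_1$ of $\theta_0$ such that $C_\theta$ meets every $P_i$ for $\theta\in T_1$. Then
$$\theta\in T_1,\quad C_\theta\cap P_i\cap P^\circ\ne\emptyset\text{ for all }i\quad\Longrightarrow\quad\theta\in T^\circ.\tag{2}$$
Indeed, fix points $p_i'$ in these intersections. As a typical $\theta'$ tends to $\theta$, choose $p_i''\in C_{\theta'}\cap P^\circ$ tending to $p_i'$. The vectors $\Pi_V(p_i'')w_i$ form bases of $U(\theta')^\perp$ and converge to independent vectors. Since typical parameters are dense, $U$ has a limit at $\theta$.

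Next, for *every* $p\in P$, the set $T^\circ$ is dense in $C_p\cap T_1$. To prove this, let $\theta\in T_1\setminus T^\circ$. By (2) and Baire's theorem, there are $j$ and a rational ball $P'$ with $\emptyset\ne C_\theta\cap P'\subseteq Z_j$. If such parameters filled an open part of $C_p$, a second application of Baire's theorem would give one pair $(j,P')$ that works densely in a smaller open part. Since $Z_j$ is closed, $C_\theta\cap P'\subseteq Z_j$ throughout that part. By (G2), $Z_j$ would have an interior point, which is impossible.

Now apply Step 1 and (2), with the two sides exchanged, in $T_1\times P$. The density just proved shows that $P^\circ$ contains a nonempty open set $P_*$ forming a box with $T$. Applying Step 1 and (2) in $T\times P_*$ gives a box on which both families are defined and continuous everywhere.

If $K\ne\mathbb R$, then $K$ is non-archimedean and hence totally disconnected. Both families would be constant on a connected sub-box, contradicting nontriviality. Thus $K=\mathbb R$.

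*Step 3: differentiability.* Suppose $\Pi_V$ is continuous and locally in $H^j$. This holds for $j=0$. Take $\theta_0,p_i,w_i$ from Step 1, and integrate $\Pi_V(p)w_i$ over $C_\theta$ against a nonnegative bump function concentrated near $p_i$.

The resulting vectors lie in $U(\theta)^\perp$. If the bumps have small support, they form a basis of it for $\theta$ near $\theta_0$. They are continuous, and they are locally in $H^{j+1}$ by Theorem 2. Continuous functions in $H^{j+1}_{\rm loc}$ are closed under composition with smooth functions, so $\Pi_U$ has the same regularity there.

Alternate the two sides finitely many times. By Sobolev embedding, both projections are $C^{r+1}$ on a sub-box.

*Step 4: rationality.* This step adapts an idea from Timorin's work on maps that take lines into hyperplanes [20]. The vector fields
$$\partial_{x_i}+\frac{\phi'(t)a_i}{b_1}\partial_{y_1}\quad(1\le i\le k),\qquad \partial_{y_i}-\frac{b_i}{b_1}\partial_{y_1}\quad(2\le i\le k)$$
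span the tangent spaces of $C_\theta$. For $(\theta,p)\in I$, let $E_j(\theta,p)$ be spanned by the columns of all derivatives of $\Pi_V$ of order at most $j$ along these fields. Then $V(p)\subseteq E_j\subseteq U(\theta)^\perp$.

Shrink the box so that $E_0,\dots,E_r$ have constant dimensions and every $C_\theta\cap P$ is a graph over a ball. For some $j<r$ we have $E_j=E_{j+1}$. This family of subspaces is closed under tangential differentiation, so it is constant along each $C_\theta\cap P$. Thus $(E_j^\perp,V)$ is an orthogonal pair, and maximality gives $E_j(\theta,p)=U(\theta)^\perp$.

Fix $p=(x,y)$ and a number $t$. On the affine subspace
$$\Lambda=\{(a,b):\ a\cdot x=t,\ b\cdot y=\phi(t)\},$$
the generators of $E_j$ are polynomials of degree at most $2r$ in $a$, $b$, and $1/b_1$. Hence $\Pi_U$ is rational on every segment in $\Lambda\cap T$, with degree bounded in terms of $r$.

Fix $\theta_0\in T$, a point $(x,y)\in C_{\theta_0}\cap P$, and a direction $e\in x^\perp\times y^\perp$. Every $\theta$ near $\theta_0$ is incident with $(x,\mu y)$ for some $\mu$ near $1$. So the line $\theta+\mathbb Re$ lies in one of the subspaces $\Lambda$. Since $k\ge2$, neither $x$ nor $y$ has constant direction on $C_{\theta_0}\cap P$. The available directions $e$ therefore span $\mathbb R^{2k}$. In suitable linear coordinates, each entry of $\Pi_U$ is thus rational of bounded degree in each variable separately.

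A continuous function $g(z,z')$ with this property on a product of intervals is rational. We recall the classical argument, by induction on the number of variables. Let $z$ be a single variable, let $\kappa$ be the degree bound, and fix distinct nodes $z_0,\dots,z_{2\kappa}$. By induction, the equations
$$q_0(z_i,z')=g(z_i,z')\,q_1(z_i,z')$$
form a linear system over $\mathbb R(z')$. They have a nonzero polynomial solution with $\deg_zq_0,\deg_zq_1\le\kappa$, and necessarily $q_1\ne0$. For each fixed $z'$, the numerator of $q_0-gq_1$ has degree at most $2\kappa$ and has $2\kappa+1$ zeros. Hence $q_0=gq_1$.

So $\Pi_U$ is rational on a sub-box. By symmetry, so is $\Pi_V$ after a further restriction. By nontriviality, some entry of $\Pi_U(\theta)\Pi_V(p)$ is nonzero. Clearing its denominators gives $G$. □

### 3.4 Proof of the rank bounds

**Proof of Theorem 4.** We may assume the piecewise sign-rank is finite. Take $r$ and $G$ from Propositions 1 and 2. By the *rank* of a polynomial in two groups of variables we mean the rank of its coefficient matrix. Thus $G$ has rank at most $r$.

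Let $\Xi(t,\cdot)$ be the monic minimal polynomial of $\phi$ over $\mathbb R(t)$. It stays irreducible over $\mathbb R(a,x,b,y_2,\dots,y_k)$, which is a purely transcendental extension of $\mathbb R(a\cdot x)$. Use $b\cdot y$ as a variable in place of $y_1$. Then $G$ has the root $\phi(a\cdot x)$, so it is divisible by $\Xi(a\cdot x,b\cdot y)$ in $\mathbb R(a,x)[b,b_1^{-1},y]$.

Specialize $(a,x)$ generically, and take the homogeneous part of highest degree in $y$. Neither operation increases rank. Since $b\cdot y$ is irreducible and coprime to $b_1$, we obtain a nonzero polynomial
$$G_1(b,y)=(b\cdot y)^m\,G_2(b,y),\qquad m\ge D,$$
of rank at most $r$, where $b\cdot y$ does not divide $G_2$.

Choose a complex point with $b,y\ne0$, $b\cdot y=0$, and $G_2\ne0$. By dual linear changes of $b$ and $y$, we may assume it is $(e_1,e_2)$. Substitute
$$b=(1,\tau^2\xi,\tau b'),\qquad y=(\tau^2\zeta,1,\tau y'),\qquad b',y'\in\mathbb C^{k-2}.$$
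Divide by $\tau^{2m}$ and let $\tau\to0$. Matrices of rank at most $r$ form a closed set, so $(\xi+\zeta+b'\cdot y')^m$ has rank at most $r$ with respect to the groups $(\xi,b')$ and $(\zeta,y')$.

Its multinomial expansion has $\binom{m+k-1}{k-1}$ terms. No two of them share a row or a column of the coefficient matrix. Therefore $r\ge\binom{m+k-1}{k-1}\ge\binom{D+k-1}{k-1}$. □

**Proof of Theorem 3.** Let
$$\phi_n(t)=\sum_{j=1}^n(t^2+j^2)^{-1/2}.$$
The polynomials $t^2+j^2$ are distinct irreducibles over $\mathbb R$. By Kummer theory, their square roots generate an extension of $\mathbb R(t)$ with Galois group $\{\pm1\}^n$. The $2^n$ signed sums are distinct, so $\phi_n$ has degree $2^n$.

For real $t$ and $j\ge1$,
$$\Re\Big(-\frac{i}{j}\,\sigma(t+ij;-1)\Big)=1-(t^2+j^2)^{-1/2}.$$
Also $\sigma(z;0)=z$. On real inputs $(x,y)\in\mathbb R^{2k}$, use the $n$ units $\sigma(a\cdot x+ij;-1)$ and one unit that passes on $b\cdot y$. With output weights $-i/j$ and $1$, and output bias $-n$, we get $\Re F_\theta=b\cdot y-\phi_n(a\cdot x)$. So $(2k,n+1,1)$ realizes $\mathcal H_{\phi_n}$. So does $(2k,2,n+1,1)$, whose first layer computes $a\cdot x$ and $b\cdot y$. Theorem 4 gives the binomial lower bound.

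For the first architecture, take $k=2$. Then $W=13n+15$ and the rank is at least $2^n+1$. For the second, take $k=n\ge4$. Then $W=17(n+1)$ and
$$\log\operatorname{prank}\ \ge\ (n-1)(n-\log n)\ \ge\ n(n-1)/2.$$
Larger depths are obtained by appending identity layers of width one, at five parameters each.

For the upper bounds, suppose there are $N\ge1$ hidden units. The lifting in [4, Section 3.1] describes the decision set by quadratic conditions with $5N$ existential variables. Eliminating one block of $O(N)$ variables from quadratic conditions yields finitely many polynomials of degree $\Delta=2^{O(N)}$ [7, Theorem 14.16]. Expanding in monomials of the $2d$ real inputs shows that each has rank at most $(\Delta+1)^{2d}$. Thus $\log\operatorname{prank}=O(dN)$. Finally, $dN\le W$ when $L=2$, and $dN\le W^2$ always. □

### 3.5 Consequences and comparison

**Corollary 1.** *There is a universal $c>0$ with the following property. Let $n\ge4$, and suppose $\mathcal G$ simulates the modReLU architecture $(2n,2,n+1,1)$, which has $W=17(n+1)$ parameters.*

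1. *If $\mathcal G$ is defined by a Boolean formula in finitely many polynomial inequalities of degree at most $\Delta\ge1$, with $W'$ real parameters, then*
$$W'\log(\Delta+1)\ge cW^2.$$
*In particular, the bound that Theorem 1 gives for $\mathcal G$ is at least $cW^2$.*

2. *If $\mathcal G$ is a real feedforward architecture with $d'$ inputs and $L'$ layers, whose activations have finitely many polynomial pieces of degree at most $\delta\ge1$, then*
$$\delta^{L'-1}\log(d'+1)\ge cW^2.$$
*For piecewise-linear activations this gives $d'+1\ge2^{cW^2}$, at every width and depth.*

**Proof.** In both cases $\operatorname{prank}\mathcal G\ge2^{cW^2}$ by Theorem 3. In the first case, expansion in monomials of the parameters gives $\operatorname{prank}\mathcal G\le(\Delta+1)^{W'}$.

In the second case, fix an assignment of an activation piece to each unit. The output and every pre-activation minus a breakpoint then become polynomials of degree at most $\delta^{L'-1}$ in the inputs. Each has rank at most $(d'+1)^{\delta^{L'-1}}$. There are finitely many assignments, and the signs of all these polynomials determine the label, layer by layer. □

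Altunören [4] supplies a description whose Goldberg–Jerrum bound is $O(W^2\log W)$. For these architectures, no other description or simulating class improves that bound by more than a logarithmic factor.

## 4 Discussion and related work

**Special cases.** For $L=1$ the classifiers are halfspaces, so the piecewise sign-rank is at most $2d+1$. Theorem 3 shows that its largest value becomes $2^{\Theta(W)}$ with one hidden layer and reaches $2^{\Theta(W^2)}$ with two. The constructions use only real inputs and $\beta\in\{0,-1\}$, so all their activations are continuous.

**Sharpness of the degree bound.** For odd $D\ge3$, let $\phi$ be the inverse of $z\mapsto z^D+z$. It is analytic and has degree $D$. The label is the sign of $(b\cdot y)^D+b\cdot y-a\cdot x$, a single polynomial of rank at most $\binom{D+k-1}{k-1}+2k$. For this class, arbitrary encodings and Boolean combinations save at most $2k$ over the monomial expansion.

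**Complex networks versus real networks.** As noted in [4], a complex affine layer is a real affine layer with tied weights. Corollary 1 shows that this comparison does not extend to replacing modReLU by standard real activations. It applies, in particular, to split-ReLU complex networks. For any such architecture with too few inputs, there is a finite sample whose modReLU labelings it cannot all reproduce under any encoding.

**Origin of the techniques.** Passing from weak regularity to continuity and then to differentiability follows the pattern of the regularity theory of functional equations [17]. The covering argument in Section 3.2 comes from [2], and the use of derivatives along incident subvarieties follows [20]. The additional work here is to extract exact orthogonality from arbitrary finite sign representations without increasing their rank.

**Limitations.** We do not prove a quadratic lower bound on the VC-dimension at fixed depth. The barrier concerns one target class that works for all finite samples. The compactness argument gives no useful bound on the size of a sample witnessing failure. It therefore does not exclude reductions valid only for small samples or under a margin assumption.

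**Outlook.** A subquadratic VC-dimension bound at depth three would have to exploit a restriction on the sample size, or count sign patterns without passing to a fixed polynomial description. The one-variable results of [9] suggest the second route. It would also be useful to make the witness size in Theorem 4 effective.

**Reproducibility Statement.** The results are theoretical and use no computation or data.
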